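# Time-optimal vaccination with general infectious periods: a single switch theorem and the sharp gain from delay for constant rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum time vaccination in epidemic models whose infectious period has an arbitrary distribution, or consists of any number of stages with nondecreasing nonlinear outflows. The incidence $\beta(S,I)SI$ is assumed to have a positive derivative in $S$ and a nonnegative derivative in $I$. Removal does not depend on $S$, and the latent period is absent or exponential. We prove that every time-optimal control has at most one switch, from no vaccination to maximal vaccination. Any other control can be replaced by one of this form that eradicates strictly earlier and causes no more infections in total. This holds both for the first passage below a threshold and for permanent eradication. The proof compares translated cumulative onset curves and uses no adjoint system. We also determine exactly how much a delay can gain in the classical SIR model with constant rates. Immediate full vaccination takes less than $4/(2\sqrt2-1)\approx2.188$ times the minimum time. This constant is optimal, and we find the optimal constant for each initial reproduction ratio. The ratio of the two times is unbounded if the infectious period is fixed, or if the transmission coefficient may increase with prevalence.

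**Keywords:** time-optimal vaccination, non-Markovian epidemic models, nonlinear incidence, bang-bang control, comparison principle, sharp bounds

**Mathematics Subject Classification (2020):** 49J30, 45D05, 92D30

## 1 Introduction

The model of Kermack and McKendrick (1927) allows removal to depend on the time since infection. The susceptible, infected, and recovered (SIR) system is its special case with an exponential infectious period. Observed periods are often far from exponential, and their distribution affects the predicted outcome of an intervention (Wearing et al., 2005). It is therefore important to know which conclusions of optimal control theory hold for other distributions.

We consider the problem of reducing prevalence to a threshold as early as possible by vaccinating at a bounded rate. For the SIR system with constant rates, Bolzoni et al. (2017) proved that an optimal policy waits for a time, possibly zero, and then vaccinates at the maximal rate. Hynd et al. (2021) developed the dynamic programming theory. Jang and Kim (2025) treated time dependent coefficients, for which prevalence can return above the threshold. The closest work is that of Park, Jang and Kim (2026). They prove the single switch property for rates $\beta(S,I)$ and $\gamma(S,I)$ under the conditions $\beta+I\partial_I\beta>0$ and $\partial_S(\beta S-\gamma)>0$. They propose additional compartments and several objectives as extensions.

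These switching theorems follow the signs of two costates. With a general infectious period the adjoint is infinite dimensional, and prevalence may have several peaks. For Erlang periods, switching results are known for objectives that measure burden and cost. Optimal isolation has at most two switches (Bolzoni et al., 2021), and optimal vaccination has at most one, from the maximal rate to zero (Bolzoni and Della Marca, 2025). For a model structured by infection age, d'Onofrio et al. (2024) obtain existence and first order conditions. We know of no switching theorem for minimum time vaccination with a general infectious period.

A second question is how much the delay gains. Bolzoni et al. (2017) found only marginal gains in their vaccination experiments. Park et al. (2026) found savings of up to $26.3\%$ in a sweep over $2400$ parameter sets, with large increases in burden near that maximum. Neither computation bounds the saving outside its grid.

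**Contributions.** We obtain three results.

- The single switch property holds for every infectious period distribution and for nonlinear stage models (Theorem 2). We require monotone incidence, removal independent of $S$, and a latent period that is absent or exponential. It follows from a domination principle (Theorem 1), which also covers permanent eradication and every efficient compromise between duration and final size.

- For the SIR model with constant rates, we compute the exact supremum of the ratio between the eradication time under immediate full vaccination and the minimum time, at each initial reproduction ratio (Theorem 3). The supremum of the relative saving over all parameters is $(5-2\sqrt2)/4\approx54.3\%$.

- The saving can approach $100\%$ with a fixed infectious period, and also within the first nonlinear family of Park et al. (Propositions 1 and 2).

The proof of Theorem 1 translates one solution until it touches another, an idea familiar from the sliding method of Berestycki and Nirenberg (1991). Here a tangency of two cumulative onset curves orders the cumulative numbers vaccinated. The proof of Theorem 3 starts from the classical first integral of the SIR system.

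**Organization.** Section 2 states the model. Section 3 proves the domination principle and the single switch theorem. Section 4 derives the sharp bounds for constant rates, and Section 5 gives the two examples with unbounded ratio.

## 2 Problem formulation

### 2.1 Controlled dynamics

Let $S$, $E$ and $I$ be the susceptible, latent and infectious fractions. Let $D(t)$ be the fraction that becomes infectious during $(0,t]$. We call $D$ the *onset curve*. The model is
$$
\begin{cases}
\dot S=-J-uS,\qquad J=\beta(S,I)SI,\\
\dot E+\dot D=J,\qquad E=\kappa\dot D,\\
I=I_0+D-\mathcal R[D],
\end{cases}
\tag{2.1}
$$
with $S(0)=S_0$, $E(0)=E_0$ and $D(0)=0$. The constant $\kappa\ge0$ is the mean of the exponential latent period, and $\kappa=0$ gives an SIR model. The term $\mathcal R[D]$ is the cumulative removal from the infectious class.

The control belongs to the set $\mathcal A$ of measurable functions $u:[0,\infty)\to[0,1]$. Any other maximal rate reduces to this one by a change of time unit. We write $\Omega=\{(S,I):S>0,\ I>0,\ S+I\le1\}$.

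**Assumption 1.**

- (A1) $\beta$ is positive and $C^1$ on a neighbourhood of $\overline\Omega$.
- (A2) $S_0,I_0>0$, $E_0\ge0$ and $S_0+E_0+I_0\le1$, with $E_0=0$ if $\kappa=0$.
- (A3) $\beta+S\partial_S\beta>0$ and $\beta+I\partial_I\beta\ge0$ on $\Omega$.

Let $Q=E+I$ be the total prevalence and fix $\varepsilon\in(0,Q(0))$. The *first* and the *permanent* eradication times are
$$
T^u=\inf\{t\ge0:Q(t)\le\varepsilon\},\qquad
\overline T^u=\inf\{t\ge0:Q\le\varepsilon\text{ on }[t,\infty)\}.
$$
The second is one of the notions used by Jang and Kim (2025). The final size is $C^u=\int_0^\infty J\,dt$.

With $N(t)=\int_0^tuS\,ds$ denoting the vaccinated fraction, (2.1) gives
$$
S+E+D+N=S_0+E_0,\qquad J=\dot D+\kappa\ddot D.
\tag{2.2}
$$
Terms multiplied by $\kappa$ are omitted when $\kappa=0$.

### 2.2 Removal mechanisms

Let $\mathcal D$ be the set of continuous nondecreasing functions $D:[0,\infty)\to[0,1-I_0]$ with $D(0)=0$.

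**Assumption 2.** For $D\in\mathcal D$, the function $\mathcal R[D]$ is continuous, vanishes at zero, and satisfies $0\le\mathcal R[D]\le I_0+D$. Moreover:

- (R1) For $D_1,D_2\in\mathcal D$ and $t,d\ge0$,
$$
\mathcal R[D_1](t)-\mathcal R[D_2](t+d)\le\max_{0\le s\le t}\bigl(D_1(s)-D_2(s+d)\bigr)^+.
$$
- (R2) There is $\eta>0$ such that, for $d=0$, the right side can be halved whenever $D_1(s)\le D_2(s)$ for all $s$ with $0\le s\le t-\eta$.

Condition (R1) expresses that earlier onsets lead to earlier removals, and that each extra onset causes at most one extra removal. Condition (R2) excludes instantaneous removal.

**Lemma 1.** *Assumption 2 holds in each of the following cases.*

*(a) The infectious period has an arbitrary distribution function $F$ on $(0,\infty)$, and the remaining periods of the initial cases have a continuous distribution function $F_0$ with $F_0(0)=0$. That is,*
$$
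\mathcal R[D](t)=I_0F_0(t)+\int_{(0,t]}D(t-a)\,dF(a).
$$

*(b) The infectious class consists of successive stages $I=I_1+\dots+I_n$, with arbitrary nonnegative initial values. Stage $j$ has outflow $\Gamma_j(I_j)$, where $\Gamma_j$ is Lipschitz and nondecreasing and $\Gamma_j(0)=0$.*

*Proof.* Continuity and the bounds on $\mathcal R[D]$ are immediate. Let $m$ be the right side of (R1).

(a) Extend $D_1,D_2$ by zero to negative times. Then $D_1(t-a)-D_2(t+d-a)\le m$ for all $a>0$, and $F_0(t)\le F_0(t+d)$. This proves (R1). Under the hypothesis of (R2), the difference is nonpositive for $a>\eta$. It suffices to choose $\eta$ with $F(\eta)\le1/2$.

(b) Let $r_i$ be the cumulative outflow of the first stage under the input $D_i$, so that $\dot r_i=\Gamma_1(I_1(0)+D_i-r_i)$. Let $L$ be a Lipschitz constant of $\Gamma_1$. The difference $\delta(s)=r_1(s)-r_2(s+d)$ satisfies $\delta(0)\le0$ and
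$$
\dot\delta(s)\le L\bigl(D_1(s)-D_2(s+d)-\delta(s)\bigr)^+.
$$
Hence $\delta\le m$ on $[0,t]$. Under the hypothesis of (R2), the same inequality gives $\delta\le L\eta m$ on $[0,t]$. Each later stage preserves these bounds by the first estimate. Choose $\eta$ with $L\eta\le1/2$. ∎

**Remark 1.** Case (b) with $n=1$, $\kappa=0$ and $\Gamma_1(I)=\gamma(I)I$ is the model of Park et al. (2026) when $\gamma$ is independent of $S$ and $\gamma(I)I$ is nondecreasing. All three of their test families have this form, and their two sign conditions then imply (A3). Their theorem also allows recovery to depend on $S$, which ours does not.

### 2.3 Existence and positivity

**Lemma 2.** *Under Assumptions 1 and 2, each $u\in\mathcal A$ gives a unique global solution. It satisfies $(S,I)\in\Omega$, and $\dot D(t)>0$ for $t>0$. The curve $D$ is $C^1$, and it is $C^2$ if $\kappa>0$. For $t$ in a bounded interval, the differences of $S,E,I,D,\dot D$ under two controls are bounded on $[0,t]$ by a constant times $\int_0^t|u_1-u_2|\,ds$.*

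*Proof.* Extend $\beta|_{\overline\Omega}$ to a positive Lipschitz function on $[0,1]^2$. Given a continuous function $I$ with values in $[0,1]$, the first two lines of (2.1) determine $S>0$, $E\ge0$ and $D\in\mathcal D$. The last line returns a continuous function $\widehat I$ with values in $[0,1]$. On bounded intervals, (R1) and Gronwall's inequality give
$$
|\widehat I_1-\widehat I_2|(t)\le M\int_0^t\bigl(|I_1-I_2|+|u_1-u_2|\bigr)\,ds.
$$
Picard iteration yields a unique fixed point, and Gronwall's inequality yields the estimate on differences. The regularity of $D$ follows from continuity of $J$, and (2.2) gives $S+I\le1$.

Suppose that $t$ is the first zero of $I$. Then $J>0$ on $[0,t)$, so $D$ is strictly increasing on $[0,t]$. Put $t'=(t-\eta)^+$ and apply (R2) to $D$ and $\min\{D,D(t')\}$. This gives
$$
\mathcal R[D](t)\le I_0+D(t')+\tfrac12\bigl(D(t)-D(t')\bigr)<I_0+D(t),
$$
a contradiction. Thus $I>0$ and $J>0$ at all times, and $\dot D(t)>0$ for $t>0$. ∎

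## 3 Comparison analysis and the single switch structure

Assumptions 1 and 2 hold throughout this section. Equalities between controls are understood almost everywhere. For $\tau\ge0$ let
$$
u_\tau=\mathbf 1_{[\tau,\infty)}.
$$
A control is *single switch on $[0,T]$* if it equals $u_\tau$ there for some $\tau\in[0,T]$. Two controls *separate at $t_0$* if they agree on $[0,t_0]$ and on no longer interval $[0,t]$.

### 3.1 Contact and separation of onset curves

In this subsection, subscripts $1$ and $2$ label two admissible controls and their solutions.

**Lemma 3.** *Let $t>0$ and $d\ge0$. Suppose that $D_1(s)\le D_2(s+d)$ on $[0,t]$, with equality at $s=t$. Then*
$$
I_2(t+d)\le I_1(t),\qquad \dot D_2(t+d)\le\dot D_1(t).
$$
*If the second inequality is an equality, then $N_2(t+d)\le N_1(t)$.*

*Proof.* By (R1), $\mathcal R[D_1](t)\le\mathcal R[D_2](t+d)$, which gives the first inequality. The function $e(s)=D_2(s+d)-D_1(s)$ is nonnegative on $[0,t]$ and vanishes at $t$. Hence $\dot e(t)\le0$.

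Suppose that $\dot e(t)=0$. Then $E_2(t+d)=E_1(t)$. If $\kappa>0$, Taylor's formula gives $\ddot e(t)\ge0$. For every $\kappa\ge0$, (2.2) therefore gives $J_2(t+d)\ge J_1(t)$. Since $I_2(t+d)\le I_1(t)$, condition (A3) forces $S_2(t+d)\ge S_1(t)$. The conservation law in (2.2) now gives the claim. ∎

**Lemma 4.** *Suppose that $u_1$ and $u_2$ separate at $t_0$, and that $u_1\le u_2$ on a right neighbourhood of $t_0$. Then $\dot D_1>\dot D_2$ and $N_1<N_2$ on some interval $(t_0,t_0+\delta]$.*

*Proof.* Put $U(t)=\int_{t_0}^t(u_2-u_1)\,ds$. This function is positive and nondecreasing for $t>t_0$ close to $t_0$. Let $\Delta$ denote the first solution minus the second, and let $t\downarrow t_0$.

Lemma 2 gives $\Delta S,\Delta J,\Delta\dot D=O(U)$. By integration, $\Delta D$ and $\Delta E$ are $o(U(t))$ uniformly on $[0,t]$. Condition (R1) then gives $\Delta I=o(U)$. Moreover,
$$
\Delta N=-\int_{t_0}^t(u_2-u_1)S_2\,ds+\int_{t_0}^tu_1\Delta S\,ds=-S_1(t_0)U+o(U)<0.
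$$
By (2.2), $\Delta S=S_1(t_0)U+o(U)$, so (A3) gives $\Delta J>0$. Finally, $\Delta\dot D+\kappa\Delta\ddot D=\Delta J$ and $\Delta\dot D(t_0)=0$ imply $\Delta\dot D>0$. ∎

### 3.2 Crossings with a single switch trajectory

From now on, unmarked variables belong to an arbitrary control $u$, and the superscript $\tau$ marks the solution for $u_\tau$. We write $Z=(E,I,D)$ and order such vectors componentwise. Whenever $D^\tau(t)<D(\infty)$, define $\chi(t)$ by
$$
D(\chi(t))=D^\tau(t).
$$
The function $\chi$ is continuous, and it is $C^1$ with $\dot\chi>0$ for $t>0$.

We first show that a single switch trajectory remains behind once it has been overtaken and has vaccinated more.

**Lemma 5.** *Let $t_0\ge\tau$ and $0<s_0\le t_0$. Suppose that*
$$
D(s)\le D^\tau(s+t_0-s_0)\quad\text{on }[0,s_0],
$$
*with equality at $s_0$, and that $N^\tau(t_0)>N(s_0)$. Then $\chi$ is defined on $[t_0,\infty)$, and*
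$$
\dot\chi(t)<1,\qquad Z^\tau(t)\le Z(\chi(t))\qquad\text{for all }t\ge t_0.
$$

*Proof.* We have $\chi(t_0)=s_0$, and Lemma 3 gives $\dot\chi(t_0)<1$. Let $[t_0,t_1)$ be the maximal interval on which $\chi$ is defined and $\dot\chi<1$. If $t_1<\infty$, then $D^\tau(t_1)\le D(t_1)<D(\infty)$. In that case $\chi$ is defined near $t_1$ and $\dot\chi(t_1)=1$.

Take a finite $t\in[t_0,t_1]$ and put $d=t-\chi(t)$. We claim that $D(s)\le D^\tau(s+d)$ on $[0,\chi(t)]$. For $s\le s_0$ this follows from $d\ge t_0-s_0$. For $s=\chi(r)$ with $t_0\le r\le t$, it follows from $r-\chi(r)\le d$. Equality holds at $s=\chi(t)$. Lemma 3 thus gives $Z^\tau(t)\le Z(\chi(t))$.

Set $n(t)=N^\tau(t)-N(\chi(t))$. Since $u_\tau=1$ and $0<\dot\chi\le1$ on this interval, (2.2) gives, almost everywhere,
$$
\dot n\ge S^\tau(t)-S(\chi(t))=-n+E(\chi(t))-E^\tau(t)\ge-n.
$$
If $t_1$ were finite, we would have $n(t_1)>0$. Lemma 3 would then give $\dot\chi(t_1)<1$, a contradiction. ∎

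**Corollary 1.** *If $u$ and $u_\tau$ separate at $t_0\ge\tau$, then $t_0<\chi(t)<t$ and $Z^\tau(t)\le Z(\chi(t))$ for all $t>t_0$.*

*Proof.* By Lemma 4, $D>D^\tau$ and $N<N^\tau$ on $(t_0,t_0+\delta]$ for every small $\delta>0$. Thus $t-\chi(t)$ vanishes on $[0,t_0]$ and is positive on $(t_0,t_0+\delta]$. Let $t'$ maximize it on $[0,t_0+\delta]$, and put $s'=\chi(t')$.

Then $D(s)\le D^\tau(s+t'-s')$ on $[0,s']$, with equality at $s'$. Also $N^\tau(t')>N(t')\ge N(s')$. Lemma 5 gives the conclusion for $t\ge t'$. Let $\delta\downarrow0$. ∎

The next lemma is the main step. A single switch policy that is initially ahead in onsets has vaccinated strictly more by the time the other policy catches up.

**Lemma 6.** *Let $\kappa\le1$. Suppose that $D^\tau\ge D$ on $[0,t_1]$, with equality at $t_1$ but not on the whole interval. Then $\tau<t_1$ and $N^\tau(t_1)>N(t_1)$.*

*Proof.* The lead $\chi(t)-t$ vanishes at $0$ and at $t_1$. It has a positive maximum $d$ at some $t_m\in(0,t_1)$, and $t_m+d=\chi(t_m)<t_1$. The function
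$$
e(s)=D(s+d)-D^\tau(s)
$$
is nonnegative on $[0,t_1]$, and $e(t_m)=\dot e(t_m)=0$. Lemma 3 gives
$$
N(t_m+d)\le N^\tau(t_m).
\tag{3.1}
$$
If $t_m\le\tau$, the right side is zero. Both controls then vanish on $[0,t_m]$, so $\chi(t_m)=t_m$, contrary to $d>0$. Hence $\tau<t_m$.

On $[t_m,t_1-d]$ define $n(s)=N^\tau(s)-N(s+d)$. Since $u_\tau=1$ there, (2.2) gives, almost everywhere,
$$
\dot n\ge S^\tau(s)-S(s+d)=e+\kappa\dot e-n.
$$
Therefore
$$
\frac{d}{ds}(n-\kappa e)\ge-(n-\kappa e)+(1-\kappa)e\ge-(n-\kappa e).
$$
By (3.1), $n-\kappa e\ge0$ at $t_m$. It follows that $n\ge\kappa e\ge0$ on $[t_m,t_1-d]$. Consequently,
$$
N^\tau(t_1)>N^\tau(t_1-d)\ge N(t_1).\qquad∎
$$

### 3.3 Domination and one switch optimality

**Theorem 1.** *Assume Assumptions 1 and 2, and let $u\in\mathcal A$ and $T>0$. There is $\tau\in[0,T]$ such that*
$$
\text{for every }t\ge T\text{ there is }s\in[T,t]\text{ with }Z^\tau(t)\le Z(s).
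\tag{3.2}
$$
*If $u$ is not single switch on $[0,T]$, then $\tau$ can be chosen so that also $Q^\tau(T)<Q(T)$. If $\kappa\ge1$, one can take $\tau=0$.*

*Proof.* *The case $\kappa\ge1$.* There is nothing to prove if $u\equiv1$. Otherwise $u$ and $u_0\equiv1$ separate at some $t_0$. Let $\Delta$ denote the solution for $u$ minus the solution for $u_0$. Lemma 4 gives $\Delta E>0$ just after $t_0$.

Suppose that $\Delta E$ has a first zero $t_1>t_0$. Then $\Delta D$ is nondecreasing on $[0,t_1]$, so (R1) gives $\Delta I\ge0$ there. Moreover,
$$
\frac d{dt}(\Delta S+\Delta E)=-(\Delta S+\Delta E)+(1-\kappa^{-1})\Delta E+(1-u)S.
$$
The last two terms are nonnegative on $[t_0,t_1]$, and the last has positive integral. Hence $\Delta S(t_1)>0$. Condition (A3) gives $\Delta\dot E(t_1)=\Delta J(t_1)>0$, which is impossible at a first zero.

Thus $\Delta E>0$, $\Delta D>0$ and $\Delta I\ge0$ for all $t>t_0$. This proves (3.2) with $s=t$. If $u$ is not single switch on $[0,T]$, then $t_0<T$ and $\Delta Q(T)>0$.

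*Reduction for $\kappa<1$.* Suppose first that $u=u_\tau$ on $[0,T]$ with $\tau\le T$. Then (3.2) holds with $s=t$ until the controls separate, and with $s=\chi(t)$ afterwards, by Corollary 1.

Assume from now on that $u$ is not single switch on $[0,T]$. Put $t_0=\sup\{t:N(t)=0\}$, so that $t_0<T$. The controls $u$ and $u_{t_0}$ separate at a time in $[t_0,T)$. Corollary 1 gives
$$
D^{t_0}(T)<D(T).
\tag{3.3}
$$

*At most one crossing.* Let $\tau>t_0$. By Lemma 4, $D^\tau>D$ just after $t_0$. If $D^\tau-D$ has a first zero $t_1>t_0$, Lemma 6 gives $t_1>\tau$ and $N^\tau(t_1)>N(t_1)$. Lemma 5, applied at $t_1$ with zero shift, then yields
$$
\dot D^\tau(t_1)<\dot D(t_1),\qquad D^\tau(t)<D(t),\qquad Z^\tau(t)\le Z(\chi(t))\quad(t>t_1).
\tag{3.4}
$$
Since any crossing occurs after $\tau$, the choice $\tau=T$ gives $D^T(T)>D(T)$.

*Choice of the switching time.* By (3.3) and continuity in $\tau$, there is a smallest $\tau^*\in(t_0,T)$ with $D^{\tau^*}(T)=D(T)$. By (3.4), $T$ is the only crossing time for $\tau^*$, and the crossing is transversal. Choose $0<\delta<\min\{\eta/2,T-t_0\}$ such that $\dot D^{\tau^*}<\dot D$ on $[T-\delta,T+\delta]$.

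For $\tau<\tau^*$ sufficiently close to $\tau^*$, Lemma 2 and the minimality of $\tau^*$ give
$$
\begin{gathered}
\dot D^\tau<\dot D\quad\text{on }[T-\delta,T+\delta],\\
D^\tau(T-\delta)>D(T-\delta),\qquad D^\tau(T)<D(T)<D^\tau(T+\delta).
\end{gathered}
$$
Fix such a $\tau$. Its crossing time $t_1$ lies in $(T-\delta,T)$.

Let $t\in[T,T+\delta]$. Then $D\le D^\tau$ up to time $t_1>t-\eta$, and $D-D^\tau$ attains its maximum over $[0,t]$ at $t$. Condition (R2) gives
$$
I(t)-I^\tau(t)\ge\tfrac12\bigl(D(t)-D^\tau(t)\bigr)>0.
$$
Also $E^\tau(t)\le E(t)$. This proves (3.2) with $s=t$, together with the strict inequality at $T$. For $t>T+\delta$ we have $T<\chi(t)<t$, and (3.4) gives (3.2) with $s=\chi(t)$. ∎

**Theorem 2.** *Assume Assumptions 1 and 2. Let $\Theta^u$ denote either $T^u$ or $\overline T^u$, and suppose that it is finite for some control.*

*(i) If $\Theta^u<\infty$ and $u$ is not single switch on $[0,\Theta^u]$, there is $\tau$ with*
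$$
\Theta^{u_\tau}<\Theta^u,\qquad C^{u_\tau}\le C^u.
$$

*(ii) The minimum of $\Theta^u$ over $\mathcal A$ is attained. Up to its eradication time, every minimizer is bang-bang with at most one switch, from $u=0$ to $u=1$.*

*(iii) Every control with $\Theta^u<\infty$ that is Pareto efficient for $(\Theta^u,C^u)$ has the same form.*

*Proof.* Apply Theorem 1 with $T=\Theta^u$. Then $Q^\tau(T)<Q(T)\le\varepsilon$. For permanent eradication, (3.2) also gives $Q^\tau\le\varepsilon$ on $[T,\infty)$. In both cases, continuity gives $\Theta^{u_\tau}<T$. The cumulative incidence up to time $t$ equals $D(t)+E(t)-E_0$, so (3.2) implies $C^{u_\tau}\le C^u$. This proves (i), and hence (iii) and the structural assertion in (ii).

For existence, let $V$ be the infimum of $\Theta^u$. By (3.2), there is a minimizing sequence $u_{\tau_n}$ with bounded $\tau_n$. Pass to a subsequence with $\tau_n\to\tau$. Lemma 2 gives
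$$
Q^\tau(V+r)=\lim_{n\to\infty}Q^{\tau_n}(\Theta^{u_{\tau_n}}+r)\le\varepsilon.
$$
Here $r=0$ for first eradication, and $r\ge0$ is arbitrary for permanent eradication. Thus $u_\tau$ is optimal. ∎

**Remark 2.** In case (a) of Lemma 1, both times are finite for every control. Indeed, $J$ and $\dot D$ are integrable, and dominated convergence in the convolution formulas for $E$ and $I$ gives $Q(t)\to0$.

**Remark 3.** Corollary 1 with $\tau=0$ shows that immediate full vaccination minimizes both the final size and the peak prevalence. For the final size in the constant rate model this is classical; see the discussion in Bolzoni et al. (2017). The next section determines how much time this policy can lose in that model.

## 4 Sharp bounds on the improvement over immediate full vaccination

In this section $\beta$ and $\gamma$ are positive constants, and
$$
\dot S=-\beta SI-uS,\qquad\dot I=\beta SI-\gamma I,\qquad 0<\varepsilon<I_0.
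\tag{4.1}
$$
Let $V=\min_uT^u$, let $W$ be the eradication time under $u\equiv1$, and let $R=\beta S_0/\gamma$ be the initial reproduction ratio.

### 4.1 Elementary inequalities

Put $K(x)=e^x-1-x$. For $k>0$, define $X(k),Y(k)>0$ by $K(X)=K(-Y)=k$. Then
$$
X'=\frac1{e^X-1},\qquad Y'=\frac1{1-e^{-Y}}=1+\frac1{e^Y-1}.
$$
Both derivatives are strictly decreasing and integrable near zero. Also $X<Y$, because $K(x)>K(-x)$ for $x>0$. For $R>1$ set
$$
k_0=R-1-\ln R,\qquad
c(R)=\frac{X(k_0)+Y(k_0)}{k_0X'(k_0)+Y(2k_0)-Y(k_0)}.
\tag{4.2}
$$

**Lemma 7.** *The following hold.*

*(i) $Y'$ is log-convex and $Y'/X'$ is increasing.*

*(ii) $Y'(k)\le c(R)\,Y'(k+k_0)$ for $k\ge k_0$.*

*(iii) $c(R)<c_*:=4/(2\sqrt2-1)$, and $c(R)\to c_*$ as $R\downarrow1$.*

*Proof.* (i) This follows from $X<Y$ and
$$
(\ln X')'=-\frac1{4\sinh^2(X/2)},\qquad(\ln Y')'=-\frac1{4\sinh^2(Y/2)}.
$$

(ii) By (i), $Y'(k)/Y'(k+k_0)$ decreases in $k$. It suffices to show that its value $r$ at $k_0$ is at most $c(R)$. Integrating $Y'(k)\ge rY'(k+k_0)$ over $(0,k_0)$ gives
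$$
Y(k_0)\ge r\bigl(Y(2k_0)-Y(k_0)\bigr).
$$
The function $1/Y'$ vanishes at zero and has the decreasing derivative $1/(e^Y-1)$. Hence $r\le2$. Comparison of power series gives $x(e^x-1)\ge2K(x)$ for $x\ge0$, so $X(k_0)\ge rk_0X'(k_0)$. Adding the two estimates gives $c(R)\ge r$.

(iii) Put $A=(X+Y)/2$, $B=(Y-X)/2$ and $\ell(s)=\coth s-1/s$. The equation $K(X)=K(-Y)$ reads $e^{-B}\sinh A=A$. It follows that
$$
k=A\,\ell(A)+\int_0^A\ell(s)\,ds,\qquad e^X-1=A(1+\ell(A)),\qquad1-e^{-Y}=A(1-\ell(A)).
$$
The function $\ell(s)/s=\sum_{m\ge1}2/(s^2+m^2\pi^2)$ is strictly decreasing. Thus $k/A^2$ is strictly decreasing, and
$$
kA'(k)\ge\tfrac12A(k),\qquad A(2k)>\sqrt2\,A(k).
\tag{4.3}
$$

We next show that $B$ is convex. We have $X''=-e^X/(e^X-1)^3$ and $Y''=-e^{-Y}/(1-e^{-Y})^3$. Hence $Y''\ge X''$ is equivalent to
$$
e^{2A/3}\ge\frac{1+\ell(A)}{1-\ell(A)},\qquad\text{that is,}\qquad\ell(A)\le\tanh(A/3).
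$$
With $z=2A/3$, this becomes $3z\cosh z\le\sinh2z+\sinh z$. The latter holds coefficient by coefficient, since $3(2m+1)\le2^{2m+1}+1$ for $m\ge0$.

By (4.3) and convexity of $B$,
$$
\begin{aligned}
kX'(k)+Y(2k)-Y(k)
&=\bigl[kA'(k)+A(2k)-A(k)\bigr]+\bigl[B(2k)-B(k)-kB'(k)\bigr]\\
&>\bigl(\sqrt2-\tfrac12\bigr)A(k).
\end{aligned}
$$
Since $X+Y=2A$, this proves $c(R)<c_*$. The limit follows because $X$, $Y$ and $2kX'$ are all asymptotic to $\sqrt{2k}$ as $k\downarrow0$. ∎

### 4.2 An energy identity and a lower bound

Introduce
$$
x=\ln\frac{\beta S}\gamma,\qquad h=\frac1\gamma\ln\frac I{I_0},\qquad f(h)=\beta I_0e^{\gamma h}.
$$
Then (4.1) becomes $\dot h=e^x-1$ and $\dot x=-u-f(h)$. The target is $h=h_\varepsilon:=\gamma^{-1}\ln(\varepsilon/I_0)<0$. With $k_0=K(\ln R)$, differentiation gives
$$
K(x(t))=p(h(t))+\int_0^t(1-u)\dot h\,ds,\qquad p(h):=k_0-\int_0^h(1+f(s))\,ds.
\tag{4.4}
$$
Since $x$ strictly decreases, $h$ rises while $x>0$ and then falls. The time per unit change of $h$ is $X'(K(x))$ during the rise and $Y'(K(x))$ during the fall.

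The function $p$ is a decreasing bijection of $\mathbb R$. Define
$$
k_\varepsilon=p(h_\varepsilon)>k_0,\qquad\lambda(k)=-(p^{-1})'(k)=\frac1{1+f(p^{-1}(k))}.
$$
The weight $\lambda$ is strictly increasing and takes values in $(0,1)$.

**Lemma 8.** *Let $R>1$, and put*
$$
w(k)=X'(k)\mathbf 1_{\{k<k_0\}}+Y'(k),\qquad v(k)=X'(k_0)\mathbf 1_{\{k<k_0\}}+Y'(k+k_0).
$$
*Then*
$$
W=\int_0^{k_\varepsilon}w\lambda\,dk,\qquad V\ge\int_0^{k_\varepsilon}v\lambda\,dk.
$$

*Proof.* Under $u\equiv1$, (4.4) gives $K(x)=p(h)$. The substitution $k=p(h)$ yields the formula for $W$. The peak height of this trajectory is
$$
h_1=p^{-1}(0)=\int_0^{k_0}\lambda\,dk<k_0.
$$

Take any control with finite eradication time, and let $H$ be its peak height. At the peak, $K(x)=0$ and the integral in (4.4) is nonnegative. Hence $H\ge h_1$. During the rise, $K(x)\le k_0$. During the fall, (4.4) gives $K(x)\le p(h)+H$. Discarding the time spent falling from $H$ to $h_1$, we obtain
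$$
T^u\ge\Psi(H):=HX'(k_0)+\int_0^{k_\varepsilon}Y'(k+H)\lambda(k)\,dk.
$$
If $h_1\le H\le k_0$, replace $H$ by $h_1$ in the first term and by $k_0$ in the second. This gives $\Psi(H)\ge\int_0^{k_\varepsilon}v\lambda\,dk$.

If $H\ge k_0$, then $Y''<0$ and $\lambda<1$ give
$$
\Psi'(H)\ge X'(k_0)-\bigl(Y'(H)-1\bigr)=\frac1{e^{X(k_0)}-1}-\frac1{e^{Y(H)}-1}>0.
$$
Thus $\Psi(H)\ge\Psi(k_0)$, and the previous case applies. ∎

### 4.3 The optimal constant

**Theorem 3.** *Consider the constant rate model (4.1). If $R\le1$, then $W=V$. If $R>1$, then*
$$
W<c(R)\,V,
$$
*and $c(R)$ is the supremum of $W/V$ over all parameters, initial states in $\Omega$ and thresholds with this value of $R$. Over all values of $R$,*
$$
\sup\frac WV=\frac4{2\sqrt2-1}=2.1876\ldots,\qquad
\sup\frac{W-V}W=\frac{5-2\sqrt2}4=0.5428\ldots,
$$
*and neither supremum is attained.*

*Proof.* If $R\le1$, then $h$ decreases from the start, and (4.4) gives $K(x)\le p(h)$. The control $u\equiv1$ therefore falls fastest at every height. For $R<1$ this case is contained in Bolzoni et al. (2017, Theorem 4).

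*Upper bound.* Let $R>1$ and $c=c(R)$. On $(0,k_0)$,
$$
\frac{v(k)}{w(k)}=\frac{X'(k_0)}{X'(k)+Y'(k)}+\frac{Y'(k+k_0)}{Y'(k)}\cdot\frac{Y'(k)}{X'(k)+Y'(k)}.
$$
This is strictly increasing by Lemma 7(i). Definition (4.2) says that $\int_0^{k_0}(cv-w)\,dk=0$. Hence $cv-w$ changes sign exactly once on $(0,k_0)$, from negative to positive, at a point $k_*$. Since $\lambda$ is strictly increasing,
$$
\int_0^{k_0}(cv-w)\lambda\,dk=\int_0^{k_0}(cv-w)\bigl(\lambda-\lambda(k_*)\bigr)\,dk>0.
$$
For $k\ge k_0$, Lemma 7(ii) gives $cv\ge w$. Lemma 8 now gives $W<cV$.

*Sharpness.* Fix $R>1$ and let $\gamma\to\infty$ with
$$
S_0=\tfrac12,\qquad\beta=2R\gamma,\qquad I_0=\beta^{-1}e^{-\gamma k_0},\qquad\varepsilon=I_0/2.
$$
Then $f(h)=e^{\gamma(h-k_0)}$ and $h_\varepsilon=-\gamma^{-1}\ln2$. For $0<k<k_0$ we have $p^{-1}(k)\le k_0-k$, so $\lambda(k)\to1$. Lemma 8 and Fatou's lemma give
$$
\liminf W\ge X(k_0)+Y(k_0).
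$$

Consider the control that switches from $0$ to $1$ at the peak of $I$. Put $g(h)=k_0-\int_0^hf$. By (4.4), $K(x)=g(h)$ during the rise and $K(x)=g(h)+H-h$ during the fall. The peak height is the zero of $g$, namely
$$
H=k_0+\gamma^{-1}\ln\bigl(\gamma k_0+e^{-\gamma k_0}\bigr)\to k_0.
$$
The fall from $0$ to $h_\varepsilon$ takes time at most $|h_\varepsilon|Y'(k_0)$. The eradication time of this control is therefore
$$
H\int_0^1\Bigl[X'\bigl(g(sH)\bigr)+Y'\bigl(g(sH)+(1-s)H\bigr)\Bigr]\,ds+o(1).
$$
For $s<1$ we have $g(sH)\to k_0$. Concavity gives $g(sH)\ge(1-s)k_0$, which provides an integrable majorant. Dominated convergence yields
$$
\limsup V\le k_0X'(k_0)+Y(2k_0)-Y(k_0).
$$
Hence $W/V\to c(R)$. The last assertions follow from Lemma 7(iii). ∎

**Remark 4.** The bound is approached when vaccination is slow relative to recovery and the initial prevalence is very small. In that limit, immediate vaccination removes susceptibles just fast enough to prevent appreciable depletion by infection. The constant varies slowly at moderate reproduction ratios; for example, $c(2)\approx2.09$.

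## 5 Examples outside the constant rate regime

Theorem 3 assumes an exponential infectious period and a constant transmission coefficient. We show that no universal bound holds if either assumption is dropped. Both examples have $\kappa=0$ and satisfy the hypotheses of Theorem 2. The quantities $V$ and $W$ refer to the first eradication time, and $n$ is a large parameter.

### 5.1 A fixed infectious period

**Proposition 1.** *Let the infectious period equal $1$, with the remaining periods of the initial cases uniform on $[0,1]$. Take $\beta=2n$, $S_0=1/2$, $I_0=e^{-2n}$ and $\varepsilon=e^{-3n}$. Then $V\le19$ for large $n$, while $W\to\infty$.*

*Proof.* The infectious fraction satisfies
$$
I(t)=I_0(1-t)^++\int_{(t-1)^+}^t2nS(s)I(s)\,ds.
\tag{5.1}
$$

Under $u\equiv1$ we have $2nS\le ne^{-t}$, so Gronwall's inequality gives $I\le e^{-n}$. Thus $\beta I\le1$, and $2nS\ge ne^{-2t}\ge e^{-2t}$. Comparison for linear Volterra equations gives $I\ge I_0y$, where
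$$
y(t)=(1-t)^++\int_{(t-1)^+}^te^{-2s}y(s)\,ds.
$$
The function $y$ is continuous, positive and independent of $n$. Hence $W\ge\inf\{t:y(t)\le e^{-n}\}\to\infty$.

Now take $u\equiv0$, and suppose that $S\ge1/4$ on $[0,9]$. Put $z(t)=\frac12I_0e^{nt/4}$. For $n\ge6$,
$$
I_0(1-t)^++\frac n2\int_{(t-1)^+}^tz\,ds=I_0(1-t)^++2z(t)-2z\bigl((t-1)^+\bigr)\ge z(t).
$$
For $t\le1/2$ this follows from $z\ge I_0/2$, and for $t\ge1/2$ it follows from $e^{-n/8}\le1/2$. Comparison gives $I(9)\ge z(9)>1$, a contradiction. Therefore $D(9)>1/4$.

Each of these cases is infectious for one time unit, so $\int_0^{10}I\,dt\ge1/4$. Thus $2nS\le ne^{-n/2}\le e^{-n/3}$ on $[10,\infty)$ for large $n$. By (5.1),
$$
\sup_{t\ge m+1}I(t)\le e^{-n/3}\sup_{t\ge m}I(t)\qquad(m\ge10).
$$
Nine iterations give $I\le\varepsilon$ on $[19,\infty)$. ∎

### 5.2 Transmission that increases with prevalence

The next rates belong to scenario (A) of Park et al. (2026), with their parameters $b=c=0$.

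**Proposition 2.** *Consider the SIR model with recovery rate $\gamma=n$ and transmission coefficient $\beta=n(1+n^2I)$. Take $I_0=n^{-2}$ and $\varepsilon=I_0/2$. For large $n$ there is $S_0=1/2+O(1/n)$ such that $W\ge1$ and $V=O(n^{-1}\ln n)$.*

*Proof.* Put $j=n^2I$ and $y=\beta S-\gamma$. Then $n+y=nS(1+j)>0$, and
$$
\dot j=yj,\qquad\dot y=(n+y)\left[\frac{yj}{1+j}-u-\frac{j(1+j)}n\right].
\tag{5.2}
$$
We have $j(0)=1$, and the target is $j=1/2$. We choose $S_0=(n+y_0)/(2n)$ with $y_0\in[1,5]$, so that $y(0)=y_0$.

Let $u\equiv1$. As long as $t\le1$ and $y$ has remained in $[1,5]$, we have $1\le j\le e^5$. For large $n$, (5.2) then gives $\dot y<0$ at $y=1$ and $\dot y>0$ at $y=5$. The values of $y_0$ that leave through the lower endpoint before time $1$ therefore form a nonempty relatively open subset of $[1,5]$. The same holds for the upper endpoint, and the two sets are disjoint. By connectedness, some $y_0$ belongs to neither. For this value, $I$ increases on $[0,1]$, so $W\ge1$.

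Keep this $y_0$ and take $u\equiv0$. We divide the trajectory, up to the first hitting time, into five phases.

1. While $1\le y\le n$ and $1\le j\le e^5$, we have $\dot y\ge ny/4$. Hence $\ln j=\int y\,dt\le4$, so the bound on $j$ persists and $y$ reaches $n$.
2. While $j\le n/2$, the bracket in (5.2) is positive at $y=n$. Hence $\dot j\ge nj$ until $j$ reaches $n/2$.
3. While $y\ge0$, we have $j\ge n/2$, so $\dot S\le-nS/4$. Also $S\ge1/(1+j)\ge1/(1+n^2)$. Hence $y$ reaches zero.
4. While $-n/2\le y\le0$ and $j\ge1/2$, we have $\dot y\le ny/6-3/8$. Hence $y$ reaches $-n/2$, unless the target is reached first.
5. Afterwards $y\le-n/2$, so $j$ falls from at most $n^2$ to $1/2$ at exponential rate at least $n/2$.

By these differential inequalities, each phase lasts $O(n^{-1}\ln n)$. ∎

## 6 Conclusion

The single switch structure of time-optimal vaccination does not depend on the distribution of the infectious period. Under monotone incidence, removal satisfying Assumption 2, and an absent or exponential latent period, it holds for first and permanent eradication. It also holds along the whole efficient frontier between duration and final size. Each of these control problems thus reduces to the choice of one switching time.

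The size of the gain from waiting depends strongly on the model. For constant rates, immediate full vaccination is always within the optimal factor $4/(2\sqrt2-1)$ of the minimum time. A fixed infectious period, or transmission that increases with prevalence, makes this factor unbounded. As Park et al. (2026) stress, a delay that shortens an epidemic can greatly increase its burden, so these results are not a recommendation to postpone vaccination.

Our proof uses the exponential law of the latent period in Lemma 3, and we make no claim for other latent distributions. It also remains to determine how the optimal constant in Theorem 3 changes with the number of Erlang stages.
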